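# The Short-Time Score on SPD(n) Is Accurate at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching on a Riemannian manifold needs the score of the heat kernel, which has no known closed form on the space $\mathrm{SPD}(n)$ of positive definite matrices. Ko and Lee (2026) take the zeroth-order parametrix at a small time and continue it with a physics-informed neural network (PINN). We ask how much is lost if the parametrix is used at every time instead. At each fixed time, the largest error of its score over the manifold has exact order $\sqrt{n\log n}$. Over all times it is $O(n^{3/4})$. The true score has root-mean-square size at least of order $n^{3/2}$, so the approximation improves with dimension. We identify the missing term of the log heat kernel as a sum of entropies of the spectrum smoothed by Cauchy kernels. We also show that the mean-square score error, integrated over an infinite horizon, is $O(n)$. On $\mathrm{SPD}(10)$ with horizon $1$, the closed-form target costs at most $1/180$ nats in the generated distribution.

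## 1 Introduction

Diffusion models for covariance-type data can be built directly on $\mathrm{SPD}(n)$ with its affine-invariant metric. The forward process is Brownian motion, and the regression target is the score $\nabla\log p_t$ of the heat kernel. Ko and Lee (2026) obtain this target by solving the heat equation with a PINN. Their initial condition, imposed at a small time, is

$$G^{(0)}_t=\frac{D^{-1/2}}{(4\pi t)^{n(n+1)/4}}\,e^{-|r|^2/4t},\qquad D=\prod_{i<j}\frac{\sinh(r_{ij}/2)}{r_{ij}/2}.\tag{1}$$

Here $r_1,\dots,r_n$ are the log-eigenvalues of $X_0^{-1}X$, and $r_{ij}=r_i-r_j$. They note that the network becomes harder to train as the dimension grows.

This suggests a question: *how long does the initializer remain a good target, and how does the answer depend on $n$?* One might expect it to fail early. The nonzero Ricci curvature has order $n$, so the natural short-time regime is $t\ll1/n$. At $t=1$, the ratio $p_t/G_t^{(0)}$ varies over the manifold by a factor of at least $e^{-Cn}n^{n/4}$ (Remark B.1).

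The score behaves much better than the density. We (i) find the exact order of the worst-case score error at fixed time and bound it uniformly in time, (ii) compute the term of $\log p_t$ responsible for the error, and (iii) bound the effect on a diffusion model for every horizon. Relative to the root-mean-square score, the error tends to zero as $n\to\infty$, uniformly in time and space.

## 2 Related Work

**Targets for Riemannian diffusion models.** De Bortoli et al. (2022) use Varadhan's asymptotics and spectral expansions. Lou et al. (2023) use the Schwinger–DeWitt approximation, which has the same score as (1), below a time cutoff. The stability theorem of Ko and Lee (2026) concerns the exact evolution of an initializer whose relative density error is small. Morimoto (2026) constructs random targets that are unbiased for a geodesic random walk, and tests them on $\mathrm{SPD}(10)$. Xu et al. (2026) prove parametrix estimates over short discretization steps. We know of no earlier analysis of the score of (1) in growing dimension beyond short times.

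**Heat kernels on symmetric spaces.** For complex groups, the analogue of (1) is exact up to a function of time (Gangolli, 1968). For general noncompact symmetric spaces, Anker and Ji (1999) and Anker and Ostellari (2003) give sharp two-sided density estimates. Their constants depend on the space, and such estimates do not control a difference of scores. Our starting point, the conjugation of the Laplacian to a flat Schrödinger operator, is classical (Helgason, 1984, Ch. II, §3). Maher (2010) uses it to explain why the Gaussian approximation is not exact. Differentiating the resulting Feynman–Kac formula gives a score error $O(tn^{3/2})$, which at fixed time is as large as the score itself.

**Random matrices and entropy.** Real and complex spherical integrals agree at order $n^2$ after rescaling (Guionnet and Zeitouni, 2002). An entropy correction at order $n$ for log-gases goes back to Dyson (1962). Theorem 4.2 is a result of this kind for the heat kernel. Our proofs borrow the Burgers equation for the Stieltjes transform (Rogers and Shi, 1993), entropy dissipation for the Dyson equation (see, e.g., Pesce, 2026), and the maximum-principle method of Li and Yau (1986). Lemma A.3 is in the spirit of the commutator estimates of mean-field theory (Serfaty, 2020), with a weighted Dirichlet form in place of a Lipschitz norm.

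## 3 Background

**Definitions and notations.** Let $n\ge2$ and $\mathcal M=\mathrm{SPD}(n)$, with metric $g_X(A,B)=\operatorname{tr}(X^{-1}AX^{-1}B)$ and dimension $d=n(n+1)/2$. Let $p_t$ be the heat kernel of $\partial_t=\Delta^{\mathcal M}$. By homogeneity we take its starting point to be $I$. The letters $c,C$ denote positive absolute constants, and subscripts indicate any dependence.

We write $X=e^Y$ with $Y\in\mathrm{Sym}(n)$, so that $d\mathrm{vol}=D\,dY$. The symbols $|\cdot|$, $\nabla$ and $\Delta$ refer to the flat Frobenius metric on $\mathrm{Sym}(n)$. A function $f$ is *spectral* if it depends only on the eigenvalues $r_i$ of $Y$. Put $f_i=\partial_if=\partial f/\partial r_i$. The flat and Riemannian gradients of a spectral function both have squared norm $\sum_i f_i^2$, and

$$\Delta f=\sum_if_{ii}+\sum_{i<j}\frac{f_i-f_j}{r_{ij}},\qquad \Delta^{\mathcal M}f=\sum_if_{ii}+\frac12\sum_{i<j}\coth\frac{r_{ij}}2\,(f_i-f_j).\tag{2}$$

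In particular $\Delta^{\mathcal M}f=\Delta f+\nabla\log D\cdot\nabla f$. Finally, let $\rho_i=(n+1-2i)/4$, so that $|\rho|^2=n(n^2-1)/48$.

**Asymptotic methods.** The score of (1) has components

$$\partial_i\log G_t^{(0)}=-\frac{r_i}{2t}-\frac14\sum_{j\ne i}\Big(\coth\frac{r_{ij}}2-\frac2{r_{ij}}\Big).\tag{3}$$

It can be evaluated from one eigendecomposition. Varadhan's approximation keeps only the first term.

**Riemannian diffusion models.** Let $X_0\sim\mu$, and let $X_t$ be the diffusion with generator $\Delta^{\mathcal M}$. Its marginal score is $s_t(X)=\mathbb E[\nabla^{\mathcal M}\log p_t(X\mid X_0)\mid X_t=X]$. Its time reversal on $[0,T]$ has drift $2s_{T-t}$ and the same noise (De Bortoli et al., 2022).

## 4 Methods

We study

$$w(t,Y)=\log\frac{p_t(e^Y)}{G_t^{(0)}(e^Y)}+|\rho|^2t,\qquad \mathcal E_n(t)=\sup_Y|\nabla w(t,Y)|.$$

Thus $\mathcal E_n(t)$ is the worst-case error of (3) in the Riemannian norm. It should be compared with the size of the true score, which satisfies (Appendix A.1)

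$$\int|\nabla\log p_t|^2\,p_t\,d\mathrm{vol}\ \ge\ 4|\rho|^2=\frac{n(n^2-1)}{12}\qquad(t>0).\tag{4}$$

The results below are proved in Appendix B.

### 4.1 Worst-case score error

**Theorem 4.1.** *Let $n\ge2$ and $t>0$.*

1. $\mathcal E_n(t)\le\sqrt{n(n-1)t}\,/\,90$.
2. $\mathcal E_n(t)^2\le Cn\big(\log n+\min\{t,\sqrt n\}\big)$.
3. *There is $n_0(t)$ such that $\mathcal E_n(t)^2\ge c\,n\log n$ whenever $n\ge n_0(t)$.*

*In particular, $\mathcal E_n(t)\asymp\sqrt{n\log n}$ for every fixed $t$, and $\sup_t\mathcal E_n(t)\le Cn^{3/4}$.*

The function $w$ solves a viscous Hamilton–Jacobi equation, forced by a pair energy of the eigenvalues. For part 2, we absorb this forcing into the dissipation of a smoothed entropy of the spectrum. That entropy ranges over an interval of length at most $n\log n$, which is the source of the logarithm.

### 4.2 The missing term

Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Cauchy kernel, and let $\mathrm{Ent}(f)=-\int f\log f$. For a compactly supported probability measure $\mu$ on $\mathbb R$, define

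$$\mathcal S(\mu)=\frac12\sum_{m=1}^\infty\big[\mathrm{Ent}(\mu*P_{\pi m})-\mathrm{Ent}(P_{\pi m})\big].$$

Write $\mu_Y=\frac1n\sum_i\delta_{r_i}$.

**Theorem 4.2.** *Fix $t>0$. As $n\to\infty$, uniformly over $\|Y\|_{\mathrm{op}}\le n^{1/10}$,*

$$\log\frac{p_t(e^Y)}{p_t(I)}=-\frac{|Y|^2}{4t}-\frac12\log D(Y)+n\,\mathcal S(\mu_Y)+O_t(n^{19/20}\log n).$$

The correction does not depend on $t$, and no regularity of the spectrum is assumed.

### 4.3 Riemannian diffusion model with the closed-form target

Let $e^{Y_t}$ be the forward process started at $I$. Along this process the squared error is integrable over all time.

**Theorem 4.3.** *For every $n\ge2$,*

$$\int_0^\infty\mathbb E\,|\nabla w(t,Y_t)|^2\,dt\le\min\Big\{Cn,\ \frac n4\log n\Big\}.$$

Now suppose that denoising score matching is run with the target (3). Its population minimizer is $\hat s_t(X)=\mathbb E[\nabla^{\mathcal M}\log G^{(0)}_t(X,X_0)\mid X_t=X]$.

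**Corollary 4.4.** *Let $\mu$ be any compactly supported data distribution, and let $T>0$. Let $\hat\mu$ be the output law of the reverse SDE with drift $2\hat s_{T-t}$, started from the law of $X_T$. Then $\|\hat s_t-s_t\|_g\le\mathcal E_n(t)$ everywhere, and*

$$\mathrm{KL}(\mu\,\|\,\hat\mu)\le\min\Big\{Cn,\ \frac{n(n-1)T^2}{16200}\Big\}.$$

The cost is therefore $O(1/n)$ nats per dimension, for every horizon.

## 5 Worked examples

### 5.1 Traffic analysis on SPD(10)

Ko and Lee train their PINN on $\mathrm{SPD}(10)$ for $t\in[0.1,1]$. On this interval Theorem 4.1 gives $\mathcal E_{10}(t)<0.106$. By (4), the root-mean-square score exceeds $9.08$, so the error is everywhere below $1.2\%$ of it. Corollary 4.4 gives $\mathrm{KL}(\mu\|\hat\mu)\le1/180$, and hence a total variation distance below $0.053$.

For comparison, the second term of (3) tends to $-\rho$ as the gaps $r_i-r_{i+1}$ grow. The worst-case error of Varadhan's score is thus at least $|\rho|-0.106>4.4$.

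Ko and Lee have no reference kernel on this manifold and report residuals instead. Formula (3) can serve as the reference: it determines the true score error of any surrogate to within $0.106$.

### 5.2 Cantor spectra

Fix a large $\lambda$, and let $\ell_k\approx\lambda^k$ for $1\le k\le K$, where $K\asymp\log n$. Distribute the log-eigenvalues evenly over the points $\pm\ell_1\pm\dots\pm\ell_K$. Increasing every $\ell_k$ by $1$ moves $Y$ by at most $\sqrt{nK}$, because the sign patterns of different levels are orthogonal. By Lemma A.4, each level adds at least $cn$ to $n\mathcal S$. The slope is therefore at least $c\sqrt{nK}$. This is the example behind part 3 of Theorem 4.1.

## 6 Conclusion

On $\mathrm{SPD}(n)$, the formula used to initialize the heat equation already gives an accurate score at every time. Its relative error decreases with $n$, in the regime where solving the equation numerically is hardest. At fixed time the worst-case error has exact order $\sqrt{n\log n}$, and Cantor-like spectra force this order.

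**Limitations.** For $\sup_t\mathcal E_n(t)$, our bounds leave a gap between $\sqrt{n\log n}$ and $n^{3/4}$. We prove no lower bound matching Theorem 4.3. Corollary 4.4 isolates the error of the target, and does not include learning, discretization or prior errors. We ran no experiments.

**Future work.** We expect $\sqrt{n\log n}$ to be the correct order uniformly in time. It would also be useful to know whether adding $n\nabla\mathcal S(\mu_Y)$ to (3) lowers the order of the error, and what happens on compact symmetric spaces, where there is a cut locus.

## A Mathematical Details

We compute at matrices with distinct eigenvalues. The resulting inequalities between smooth functions on $\mathrm{Sym}(n)$ extend by continuity. For $q\in\mathbb R^n$, put

$$[q]^2=\sum_{i<j}\frac{(q_i-q_j)^2}{r_{ij}^2}.$$

The numbers $(f_i-f_j)/r_{ij}$ are the eigenvalues of the Hessian of a spectral function $f$ in the off-diagonal directions. Hence its Hilbert–Schmidt norm satisfies

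$$[(f_1,\dots,f_n)]\le|\nabla^2f|.\tag{5}$$

### A.1 The equation for $w$

Define

$$U=\sum_{i<j}\kappa(r_{ij}),\qquad\kappa(x)=\frac1{2x^2}-\frac1{8\sinh^2(x/2)}.$$

The partial fraction expansion $\frac1{4\sinh^2(x/2)}=\sum_{m\in\mathbb Z}(x+2\pi im)^{-2}$ gives

$$\kappa(x)=\int_0^\infty b(\xi)\cos(\xi x)\,d\xi,\qquad b(\xi)=\frac{\xi}{e^{2\pi\xi}-1}.\tag{6}$$

So $\kappa$ is positive definite, with $\kappa(0)=\frac1{24}$ and $\int\kappa=\frac12$. Also $0\le\kappa(x)\le\frac1{2x^2}$. Put $\nu(\xi)=\operatorname{tr}e^{i\xi Y}$ and $N_y=\int_0^\infty\xi e^{-2y\xi}|\nu|^2d\xi$. Then

$$2U+\frac n{24}=\int_0^\infty b\,|\nu|^2\,d\xi=\sum_{m\ge1}N_{\pi m}.\tag{7}$$

In particular, $U$ is smooth on $\mathrm{Sym}(n)$, and each of its derivatives is bounded.

On $r_1>\dots>r_n$, let $J=\prod_{i<j}2\sinh(r_{ij}/2)$ and $V=\prod_{i<j}r_{ij}$, so that $D=J/V$. The numbers $c_{ij}=\coth(r_{ij}/2)$ satisfy $c_{ij}c_{ik}+c_{ji}c_{jk}+c_{ki}c_{kj}=1$. The same sum for $1/r_{ij}$ vanishes. These identities give

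$$\frac{\sum_i\partial_i^2J^{1/2}}{J^{1/2}}=|\rho|^2-\sum_{i<j}\frac1{8\sinh^2(r_{ij}/2)},\qquad\frac{\sum_i\partial_i^2V^{1/2}}{V^{1/2}}=-\sum_{i<j}\frac1{2r_{ij}^2}.$$

The operators in (2) are $V^{-1}\sum\partial_iV\partial_i$ and $J^{-1}\sum\partial_iJ\partial_i$. Therefore, on spectral functions,

$$D^{1/2}\Delta^{\mathcal M}D^{-1/2}=\Delta-|\rho|^2-U.\tag{8}$$

Since $U\ge0$, we get $\int|\nabla f|^2d\mathrm{vol}\ge|\rho|^2\int f^2d\mathrm{vol}$. Taking $f=\sqrt{p_t}$ gives (4).

**Lemma A.1.** *Let $(B_s)_{0\le s\le t}$ be the Brownian bridge from $0$ to $Y$ in $\mathrm{Sym}(n)$ for the generator $\Delta$. Then*

$$e^{w(t,Y)}=\mathbb E\exp\Big(-\int_0^tU(B_s)\,ds\Big).\tag{9}$$

*For $t\le T$, the functions $w,\nabla w,\nabla^2w$ are $O_{n,T}(t)$ uniformly in $Y$. The function $w$ is invariant under $Y\mapsto Y+aI$, and*

$$\partial_tw+\frac Yt\cdot\nabla w=\Delta w+|\nabla w|^2-U\ \le\ 0.\tag{10}$$

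*Proof.* Let $\hat p_t$ be $e^{-|\rho|^2t}G^{(0)}_t$ times the right side of (9). By the Feynman–Kac formula and (8), $\hat p$ solves the heat equation on $\mathcal M$. It is bounded for $t\ge\epsilon$. Bounded solutions are unique on a complete manifold with Ricci curvature bounded below (Grigor'yan, 2009), so $\hat p_{t+\epsilon}=e^{t\Delta^{\mathcal M}}\hat p_\epsilon$. Since $D(0)=1$ and $D\le e^{C_n|Y|}$, we have $\hat p_\epsilon\,d\mathrm{vol}\to\delta_I$ weakly. Hence $\hat p=p$.

The bounds and the invariance follow from (9), and the equality in (10) follows from (8). For the inequality, put $Y=tA$ and realize the bridge as $B_s=s(A+\sqrt2\,W_{1/s-1/t})$, where $W$ is a standard Brownian motion. Substituting $u=1/s-1/t$ gives

$$\int_0^tU(B_s)\,ds=\int_0^\infty s^2\,U\big(s(A+\sqrt2\,W_u)\big)\,du,\qquad s=\frac t{1+tu}.$$

Here $s$ increases with $t$. Also $s^2\kappa(sx)$ increases with $s$, because $v/\sinh v$ decreases for $v>0$. So $t\mapsto w(t,tA)$ is nonincreasing. ∎

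### A.2 Smoothed entropy of the spectrum

We have $|P_y'|\le P_y/y$ and $|P_y''|\le2P_y/y^2$. Hence every positive mixture $h$ of translates of $P_y$ satisfies

$$|(\log h)'|\le1/y,\qquad|(\log h)''|\le3/y^2.\tag{11}$$

For probability measures $\mu,\mu'$ on $[-R,R]$, it follows that

$$0\le\mathrm{Ent}(\mu*P_y)-\mathrm{Ent}(P_y)\le\frac{CR^2}{y^2},\qquad|\mathrm{Ent}(\mu*P_y)-\mathrm{Ent}(\mu'*P_y)|\le\frac{W_1(\mu,\mu')}y,\tag{12}$$

where $W_1$ is the Wasserstein distance. Indeed, the first difference is a mutual information, so it is at most $\int\mathrm{KL}(P_y(\cdot-r)\|P_y)\,\mu(dr)$, and Taylor's formula with (11) bounds this. The second bound follows by differentiating along the segment from $\mu$ to $\mu'$.

Let $h_y(x)=\sum_iP_y(x-r_i)$ and $\Phi_y(Y)=\int h_y\log h_y\,dx$. The formula $h_y(x)=\frac y\pi\operatorname{tr}((Y-x)^2+y^2)^{-1}$ shows that $\Phi_y$ is smooth in $Y$.

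**Lemma A.2.**

1. $|\Delta\Phi_y+N_y|\le n/(2y^2)$ *and* $|\nabla\Phi_y|\le\sqrt n/y$.
2. $\sup\Phi_1-\inf\Phi_1\le n\log n$ *and* $Y\cdot\nabla\Phi_1\ge-n$.
3. $|\sum_iq_i\partial_i\Phi_1|\le6\sqrt n\,[q]$ *for all* $q\in\mathbb R^n$.

*Proof.* Write $k_i=P_y(\cdot-r_i)$ and $h=h_y$. Primes denote derivatives in $x$.

(1) Let $\zeta(z)=\sum_i(r_i-z)^{-1}=v+i\pi h$, where $z=x+iy$. From (2),

$$\Delta\zeta=\zeta''+\sum_{i\ne j}(r_i-z)^{-2}(r_j-z)^{-1}=\zeta\zeta'+\tfrac12\zeta''.$$

Taking imaginary parts gives $\Delta h=(vh)'+\frac12h''$. Therefore

$$\Delta\Phi_y=-\int vh'-\frac12\int\frac{h'^2}h+\int\frac{\sum_ik_i'^2}h.$$

By the Cauchy–Riemann equations and Plancherel's theorem, $\int vh'=-\pi\int h\,\partial_yh=N_y$. Each of the other two integrals lies between $0$ and $\sum_i\int k_i'^2/k_i=n/(2y^2)$. Finally, $\partial_i\Phi_y=\int k_ih'/h$ has modulus at most $1/y$.

(2) The inequality $h\ge k_i$ gives $\Phi_1\ge-n\,\mathrm{Ent}(P_1)$. Convexity gives $\Phi_1\le n\log n-n\,\mathrm{Ent}(P_1)$. For $a\ge1$, scaling gives

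$$\Phi_1(aY)=\Phi_{1/a}(Y)-n\log a\ge\Phi_1(Y)-n\log a,$$

where the inequality holds because $h_1=h_{1/a}*P_{1-1/a}$. Now differentiate at $a=1$.

(3) Let $\gamma_{ij}=\int k_ik_j'/h$. Then $\partial_i\Phi_1=\sum_j\gamma_{ij}$ and $\sum_i\gamma_{ij}=0$, so

$$\sum_iq_i\partial_i\Phi_1=\sum_{i,j}(q_i-q_j)\gamma_{ij}.$$

Put $d_i=(1+(x-r_i)^2)^{1/2}$, so that $k_i=1/(\pi d_i^2)$. Since $|r_{ij}|\le d_i+d_j$ and $|k_j'|\le2k_j/d_j$,

$$|r_{ij}k_ik_j'|\le2k_j\sqrt{k_i}\,\big(\sqrt{k_i}+\sqrt{k_j}\big)\le4k_j\sqrt{k_ih}.$$

Jensen's inequality for the density $k_j$ gives $r_{ij}^2\gamma_{ij}^2\le16\int k_ik_j/h$. These bounds sum to $16n$, and Cauchy–Schwarz finishes the proof. ∎

### A.3 A commutator estimate

**Lemma A.3.** *There is an absolute constant $C_0$ such that $|\sum_iq_i\partial_iU|\le C_0\sqrt{N_1}\,[q]$ for all $q\in\mathbb R^n$.*

*Proof.* **Step 1: Dyadic decomposition.** Choose a smooth, real, even $\theta$ supported in $\frac12\le|\xi|\le2$, with $\sum_{y\in2^{\mathbb Z}}\theta(y\xi)^2=1$ for $\xi\ne0$. Let $\psi_y$ have Fourier transform $\theta(y\xi)\sqrt{b(|\xi|)}$, and put $g_y=\sum_i\psi_y(\cdot-r_i)$. By (7),

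$$2U+\frac n{24}=\pi\sum_y\int g_y^2.$$

This series can be differentiated termwise in $r$, because $b$ decays exponentially. Every function $\xi^k\partial_\xi^k\sqrt b$ is bounded on $(0,\infty)$. Four integrations by parts therefore give, uniformly in $y$,

$$|\psi_y|+y|\psi_y'|\le C\omega_y,\qquad\omega_y(x)=y^{-1}(1+x^2/y^2)^{-2}.$$

We also have $|\omega_y'|\le2\omega_y/y$ and $\omega_y*\omega_y\le C\omega_y$.

**Step 2: One scale.** Put $\alpha_i(x)=\omega_y(x-r_i)$, $\alpha=\sum_i\alpha_i$ and $\bar q(x)=\sum_i\alpha_iq_i/\alpha$. Splitting $q_i=\bar q+(q_i-\bar q)$ and integrating by parts gives

$$T_y:=\sum_iq_i\partial_i\int g_y^2=\int g_y^2\,\bar q\,'-2\int g_y\sum_i(q_i-\bar q)\,\psi_y'(x-r_i).$$

Since $\bar q\,'=\sum_i\alpha_i'(q_i-\bar q)/\alpha$ and $|g_y|\le C\alpha$,

$$|T_y|\le\frac Cy\int|g_y|\sum_i\alpha_i|q_i-\bar q|.$$

Moreover,

$$\Big(\sum_i\alpha_i|q_i-\bar q|\Big)^2\le\alpha\sum_i\alpha_i(q_i-\bar q)^2=\sum_{i<j}\alpha_i\alpha_j(q_i-q_j)^2.$$

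By Cauchy–Schwarz in $x$,

$$|T_y|\le C\Big(\frac1y\int g_y^2\Big)^{1/2}\Big(\sum_{i<j}(q_i-q_j)^2\,\frac{\omega_y(r_{ij})}y\Big)^{1/2}.$$

**Step 3: Sum over scales.** We have $\sum_y\omega_y(x)/y=\sum_yy^2/(y^2+x^2)^2\le C/x^2$. Since $1/y\le2|\xi|$ on the support of $\theta(y\xi)$, and $b\le Ce^{-2\xi}$,

$$\sum_y\frac1y\int g_y^2\le C\int_0^\infty\xi\,b\,|\nu|^2d\xi\le CN_1.$$

Cauchy–Schwarz in $y$ finishes the proof. ∎

### A.4 Cantor measures

For $\ell\in\mathbb R^K$, let $\mu_\ell$ be the law of $\sum_k\epsilon_k\ell_k$, where the $\epsilon_k$ are independent uniform signs.

**Lemma A.4.** *There are absolute constants $\lambda\ge10$ and $c>0$ with the following property. For every $K$ and every $\ell\in\prod_{k=1}^K[\lambda^k,\lambda^k+1]$, we have $\partial\mathcal S(\mu_\ell)/\partial\ell_k\ge c$ for all $k$.*

*Proof.* Fix $k$ and write $\sum_j\epsilon_j\ell_j/\ell_k=\epsilon_k+A+B$, where $A$ collects the terms $j<k$ and $B$ the terms $j>k$. For large $\lambda$, we have $|A|\le C/\lambda$, and $B$ is uniform on $2^{K-k}$ points at mutual distances at least $\lambda$.

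Let $\mathsf C$ be an independent standard Cauchy variable, and let $g_\pm$ be the density of $\pm1+A+B+u\mathsf C$. The derivative at $a=1$ of the entropy of $a\epsilon_k+A+B+u\mathsf C$ is

$$F(u)=\frac12\int(g_+'-g_-')\log(g_++g_-)=\int\frac{g_+g_-}{g_++g_-}\big[(\log g_+)'-(\log g_-)'\big].$$

**Step 1: A uniform bound.** By (11), the bracket has modulus at most $\min\{2/u,6/u^2\}$. The supports of $\pm1+A+B$ are at distance at least $1$, so $\int\min\{g_+,g_-\}\le2\,\mathbb P(u|\mathsf C|\ge\frac12)\le Cu$. Hence $|F(u)|\le C\min\{1,u^{-2}\}$. This permits termwise differentiation of $\mathcal S$, and scaling gives

$$\frac{\partial\mathcal S(\mu_\ell)}{\partial\ell_k}=\frac1{2\ell_k}\sum_{m\ge1}F\Big(\frac{\pi m}{\ell_k}\Big).\tag{13}$$

**Step 2: Separation of scales.** Let $F_0$ be the function $F$ for $A=B=0$. Let $u$ range over a compact subset of $(0,\infty)$. Consider the window $|x-\beta|\le\sqrt\lambda$ around an atom $\beta$ of $B$. There, the contribution of $\beta$ to $2^{K-k}g_\pm$ is at least of order $1/\lambda$, and the other atoms contribute $O(\lambda^{-2})$ in total. With (11), this gives

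$$2^{K-k}g_\pm(x)=P_u(x-\beta\mp1)\big(1+O(\lambda^{-1})\big),\qquad(\log g_\pm)'(x)=(\log P_u)'(x-\beta\mp1)+O(\lambda^{-1}).$$

Outside the windows, $g_\pm$ has mass $O(\lambda^{-1/2})$. So $F(u)=F_0(u)+O(\lambda^{-1/2})$, uniformly in $k,K,\ell$. The Riemann sum (13) has mesh at most $\pi/\lambda$. By Step 1, it converges to $\frac1{2\pi}\int_0^\infty F_0$ as $\lambda\to\infty$, again uniformly.

**Step 3: Positivity.** Let $M(u)$ be the entropy of $\epsilon_k+u\mathsf C$ minus that of $u\mathsf C$. Then $0<M(u)\le\min\{\log2,Cu^{-2}\}$. By scaling, $F_0(u)=\partial_aM(u/a)|_{a=1}=-uM'(u)$. Therefore $\int_0^\infty F_0=\int_0^\infty M>0$. ∎

## B Statements and proofs

### B.1 Upper bounds in Theorem 4.1

**Step 1: Maximum principle.** Fix $T>0$. Let $H=|\nabla^2w|$ and

$$\mathcal L=\partial_t-\Delta-2\nabla w\cdot\nabla+\frac Yt\cdot\nabla.$$

Differentiating the equality in (10) gives

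$$\mathcal L|\nabla w|^2=-2H^2-\frac2t|\nabla w|^2-2\nabla w\cdot\nabla U.\tag{14}$$

Let $F$ be bounded and continuous on $[0,T]\times\mathrm{Sym}(n)$, and smooth for $t>0$. Suppose that $\sup F>\sup F(0,\cdot)$. Then there are points $(t_k,Y_k)$ with $t_k>0$ along which

$$F\to\sup F,\qquad\liminf\mathcal LF\ge0.\tag{15}$$

To see this, maximize $F-\epsilon\sqrt{1+|Y|^2}$ and let $\epsilon\to0$. Here $\mathcal L\sqrt{1+|Y|^2}\ge-C_{n,T}$, because $\nabla w$ is bounded and the term with $1/t$ is nonnegative.

**Step 2: Proof of part 1.** Integrating by parts in (6) gives $x\kappa'(x)=-\int_0^\infty(\xi b)'\cos(\xi x)\,d\xi$. The function $\xi b$ vanishes at $0$ and $\infty$, and it is unimodal because $(e^u-1)/u^2$ is convex. Since $e^u-1\ge ue^{u/2}\ge eu^2/2$,

$$|x\kappa'(x)|\le2\max(\xi b)\le k_0:=\frac1{e\pi^2}.$$

With $a_{ij}=(w_i-w_j)/r_{ij}$, inequality (5) gives

$$-2H^2-2\nabla w\cdot\nabla U\le\sum_{i<j}\big(-2a_{ij}^2+2k_0|a_{ij}|\big)\le\frac{n(n-1)k_0^2}4.$$

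So $F=|\nabla w|^2-n(n-1)k_0^2\,t/12$ satisfies $\mathcal LF\le-2F/t$ and $F(0,\cdot)=0$. By (15), $F\le0$. Part 1 follows, since $\sqrt{12}\,e\pi^2>90$.

**Step 3: Absorbing the forcing.** Lemma A.3 and (5) give

$$2|\nabla w\cdot\nabla U|\le\tfrac12H^2+2C_0^2N_1.$$

Lemma A.2 and (5) give

$$\mathcal L\Phi_1\ge N_1-\frac n2-12\sqrt n\,H-\frac nt.$$

Let $A=2C_0^2+1$ and $F=|\nabla w|^2-A\Phi_1$. Using (14) and $12A\sqrt nH\le\frac12H^2+72A^2n$, we obtain

$$\mathcal LF\le-H^2-N_1-\frac2t|\nabla w|^2+Cn\Big(1+\frac1t\Big).\tag{16}$$

**Step 4: Proof of part 2.** If $\sup F=\sup F(0,\cdot)$, then Lemma A.2(2) gives $|\nabla w|^2\le An\log n$, and we are done. Otherwise, (15) and (16) show that at $(t_k,Y_k)$, for large $k$,

$$H^2+N_1+\frac2{t_k}|\nabla w|^2\le Cn\Big(1+\frac1{t_k}\Big).$$

In particular $|\nabla w|^2\le Cn(1+t_k)$ at these points.

If $t_k\ge1$, we also have $H^2+N_1\le Cn$. Splitting the integral in (7) at $\xi=a$ gives $U\le C(n^2a+N_1/a)$ for every $a>0$. Hence $U\le Cn\sqrt{N_1}$. The inequality in (10) now yields

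$$|\nabla w|^2\le U-\Delta w\le Cn\sqrt{N_1}+\sqrt d\,H\le Cn^{3/2}.$$

Thus $|\nabla w|^2\le Cn(1+\min\{T,\sqrt n\})$ along the maximizing sequence. By Lemma A.2(2), the same bound holds on all of $[0,T]\times\mathrm{Sym}(n)$ after adding $An\log n$. ∎

### B.2 Proof of Theorem 4.2

Let $R=n^{1/10}$ and $s=n^{-1/2}$, with $n$ so large that $s\le t/2$.

**Step 1: An approximate solution.** Put $\chi=-\frac12\sum_{m=1}^n\Phi_{\pi m}$. By (7), Lemma A.2(1) and the bound $N_y\le n^2/(4y^2)$,

$$|\Delta\chi-U|\le Cn,\qquad|\nabla\chi|\le C\sqrt n\log n.$$

Since $\Phi_y=n\log n-n\,\mathrm{Ent}(\mu_Y*P_y)$, the first bound in (12) gives

$$\chi(Y)-\chi(0)=n\,\mathcal S(\mu_Y)+O(R^2)\qquad\text{for }\|Y\|_{\mathrm{op}}\le R.\tag{17}$$

**Step 2: Duhamel's formula.** Let $z=w-\chi$. For $\tau\in[t/2,t]$, (10) and Theorem 4.1(2) give

$$|(\partial_\tau-\Delta)z|=\Big||\nabla w|^2-\frac Y\tau\cdot\nabla w+\Delta\chi-U\Big|\le C_t\big(n\log n+|Y|\sqrt{n\log n}\big).$$

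On this interval we also have $|\nabla z|\le L:=C_t\sqrt n\log n$. Let $Z$ be a standard Gaussian element of $\mathrm{Sym}(n)$, and put $f(Y)=\mathbb E\,z(t-s,Y+\sqrt{2s}\,Z)$. If $\|Y\|_{\mathrm{op}}\le R$ and $u\le s$, then $\mathbb E|Y+\sqrt{2u}\,Z|\le R\sqrt n+\sqrt{2sd}\le Cn^{3/4}$. Duhamel's formula therefore gives

$$z(t,Y)=f(Y)+O_t(n^{3/4}\log n).\tag{18}$$

**Step 3: The function $f$ is nearly constant.** Gaussian integration by parts gives $\nabla^2f=(2s)^{-1/2}\,\mathbb E[\nabla z\otimes Z]$. By Bessel's inequality, $|\nabla^2f|^2\le L^2/(2s)$. The function $f$ is spectral and invariant under $Y\mapsto Y+aI$, so $\sum_if_i=0$. For $\|Y\|_{\mathrm{op}}\le R$, (5) then gives

$$n|\nabla f|^2=\sum_{i<j}(f_i-f_j)^2\le4R^2|\nabla^2f|^2\le\frac{2R^2L^2}s.$$

Since $|Y|\le R\sqrt n$, integrating along the segment from $0$ to $Y$ gives

$$|f(Y)-f(0)|\le\sqrt{2/s}\,R^2L=O_t(n^{19/20}\log n).$$

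Together with (17) and (18), this shows that $w(t,Y)-w(t,0)=n\mathcal S(\mu_Y)+O_t(n^{19/20}\log n)$, which is the claim. ∎

### B.3 Lower bound in Theorem 4.1

Take $\lambda$ from Lemma A.4. Let $K$ be the largest integer with $2\lambda^K\le R=n^{1/10}$, so that $K\asymp\log n$. For $\ell$ as in that lemma, let $Y(\ell)$ be the diagonal matrix in which each number $\sum_k\epsilon_k\ell_k$ appears $\lfloor n/2^K\rfloor$ times, in positions that do not depend on $\ell$. The remaining entries, fewer than $2^K\le R$, are zero.

Then $\|Y(\ell)\|_{\mathrm{op}}\le R$ and $W_1(\mu_{Y(\ell)},\mu_\ell)\le R^2/n$. Apply the second bound of (12) for $m\le n$ and the first for $m>n$. This gives

$$n\,|\mathcal S(\mu_{Y(\ell)})-\mathcal S(\mu_\ell)|\le CR^2\log n.$$

Now let $\ell_k=\lambda^k$ and $\ell_k'=\lambda^k+1$. By Theorem 4.2 and Lemma A.4,

$$w(t,Y(\ell'))-w(t,Y(\ell))\ge cnK-O_t(n^{19/20}\log n).$$

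On the other hand, $|Y(\ell')-Y(\ell)|^2\le n\,\mathbb E(\sum_k\epsilon_k)^2=nK$. The mean value theorem gives $\mathcal E_n(t)\ge\frac c2\sqrt{nK}$ for all $n\ge n_0(t)$. ∎

### B.4 Proof of Theorem 4.3

By Lemma A.1, $Y_t$ has Gaussian tails and $w$ has bounded derivatives. This justifies the integrations by parts below.

**Step 1: An identity.** The equation in (10) can be rewritten as

$$\partial_tw=\Delta^{\mathcal M}w+2\nabla\log p_t\cdot\nabla w-|\nabla w|^2-U.$$

We have $\frac d{dt}\mathbb E\,w(t,Y_t)=\mathbb E[\partial_tw+\Delta^{\mathcal M}w]$ and $\mathbb E[\Delta^{\mathcal M}w+\nabla\log p_t\cdot\nabla w]=0$. Hence

$$\int_0^T\mathbb E\big[|\nabla w|^2+U\big]dt=-\mathbb E\,w(T,Y_T)\le\log\mathbb E\,e^{-w(T,Y_T)}.\tag{19}$$

**Step 2: The right side of (19).** By the definition of $w$,

$$\mathbb E\,e^{-w(T,Y_T)}=e^{-|\rho|^2T}\,\mathbb E\,D^{1/2}(\sqrt{2T}\,Z).$$

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The ordered eigenvalues of $Z$ have density $V/m_n$ with respect to the law of $g$ on $r_1>\dots>r_n$. Mehta's integral (Mehta, 2004, Eq. 17.6.7) gives

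$$m_n=\frac{\mathbb E|V(g)|}{n!}=\prod_{j=1}^n\frac{\Gamma(j/2)}{\Gamma(1/2)}.$$

On this chamber, $VD^{1/2}=(VJ)^{1/2}\le V^{1/2}e^{\rho\cdot r}$. Completing the square yields

$$\mathbb E\,e^{-w(T,Y_T)}\le\frac{\mathbb E\,|V(\rho+g/\sqrt{2T})|^{1/2}}{m_n}\ \xrightarrow[T\to\infty]{}\ \prod_{m=1}^{n-1}\Big(\frac{\sqrt{m/2}\;\Gamma(m/2)}{\Gamma((m+1)/2)}\Big)^{n-m}.$$

The integral formula for the digamma function gives, for $x>0$,

$$\log\frac{\sqrt x\,\Gamma(x)}{\Gamma(x+\frac12)}=\int_0^\infty e^{-xu}\,\frac{\tanh(u/4)}{2u}\,du\le\frac1{8x}.$$

Therefore

$$\int_0^\infty\mathbb E\big[|\nabla w|^2+U\big]dt\le\sum_{m=1}^{n-1}\frac{n-m}{4m}\le\frac n4\log n.\tag{20}$$

**Step 3: The potential accounts for the logarithm.** By (2), $\Delta^{\mathcal M}\operatorname{tr}e^{\pm Y}=\frac{n+1}2\operatorname{tr}e^{\pm Y}$. With $\tau=(n+1)t/2$, it follows that $\mathbb E\operatorname{tr}e^{\pm Y_t}=ne^\tau$. So the expected number of eigenvalues with $|r_i|>\tau+\sqrt\tau$ is at most $2ne^{-\sqrt\tau}$.

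Assume $\tau\ge1$. Put $a=\tau+2\sqrt\tau$ and $f=\kappa*\mathbf 1_{[-a,a]}\ge0$. Since $\int\kappa=\frac12$ and $\kappa(x)\le\frac1{2x^2}$, we have $f(x)\ge\frac12-\tau^{-1/2}$ for $|x|\le\tau+\sqrt\tau$. Hence

$$\mathbb E\sum_if(r_i)\ge\frac n2\,(1-C\tau^{-1/2})_+.$$

Cauchy–Schwarz for the positive definite kernel $\kappa$ gives

$$\Big(\sum_if(r_i)\Big)^2\le\sum_{i,j}\kappa(r_{ij})\iint_{[-a,a]^2}\kappa(x-x')\,dx\,dx'\le a\Big(2U+\frac n{24}\Big).$$

By Jensen's inequality, $\mathbb E\,U(Y_t)\ge\frac{n^2}{8\tau}(1-C\tau^{-1/2})-\frac n{48}$. Integrating over $1\le\tau\le\frac{n+1}2$, with $dt=\frac{2\,d\tau}{n+1}$, we obtain

$$\int_0^1\mathbb E\,U(Y_t)\,dt\ge\frac n4\log n-Cn.\tag{21}$$

Since $U\ge0$, (20) gives the bound $\frac n4\log n$. Subtracting (21) from (20) gives the bound $Cn$. ∎

**Remark B.1 (The density is not accurate).** For $t\ge1$, (19) and (21) give $\inf_Yw(t,Y)\le-\frac n4\log n+Cn$. Dominated convergence in (9) gives $w(t,a\operatorname{diag}\rho)\to0$ as $a\to\infty$. So $p_t/G_t^{(0)}$ varies by a factor of at least $e^{-Cn}n^{n/4}$. For large $n$, no normalization of (1) has small relative error.

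### B.5 Proof of Corollary 4.4

By homogeneity, the two conditional targets differ in norm by $|\nabla w(t,Y)|$, where $e^Y=X_0^{-1/2}XX_0^{-1/2}$. Conditional expectation and Jensen's inequality give

$$\|\hat s_t-s_t\|_g\le\mathcal E_n(t),\qquad\mathbb E\,\|(\hat s_t-s_t)(X_t)\|_g^2\le\mathbb E\,|\nabla w(t,Y_t)|^2.$$

The two reverse SDEs have the same initial law and the same noise. Their drifts are smooth at positive noise levels and differ by a bounded vector field. Girsanov's theorem and the data processing inequality, used as in Chen et al. (2023), give

$$\mathrm{KL}(\mu\,\|\,\hat\mu)\le\int_0^T\mathbb E\,\|(\hat s_t-s_t)(X_t)\|_g^2\,dt.$$

By Theorem 4.3, this is at most $Cn$. By Theorem 4.1(1), it is also at most $\int_0^Tn(n-1)t\,dt/8100=n(n-1)T^2/16200$. ∎
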